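\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pp}{\mathcal{P}_p(\mathbb{R}^d)}
\newcommand{\W}{\mathrm{W}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\MSW}{\textup{Max-SW}}
\newcommand{\EB}{\mathrm{EBSW}}

\title{A Short Proof of the Convergence Theorem for the\\ Energy-Based Sliced Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy-based sliced Wasserstein (EBSW) distance of Nguyen and Ho averages one-dimensional transport costs, weighting each direction by a positive function of its own cost. Their main theorem relates convergence in this distance to weak convergence. The existing proof reduces to the sliced Wasserstein distance through a correlation inequality, which needs an increasing energy function, and then calls on a convergence result for that distance. We give a direct proof of about one page. It rests on the fact that the projected cost is subadditive in the direction, up to an error that involves only the limit measure. The proof needs no correlation inequality, no subsequence, and no preliminary moment bound. It shows that the EBSW and the Wasserstein distance have the same convergent sequences for every Borel energy function that is bounded near zero. The original statement omits this boundedness condition and the convergence of moments. We show that it is false without either.
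\end{abstract}

\section{Introduction}
\label{sec:introduction}

The sliced Wasserstein (SW) distance~\cite{bonneel} compares two probability measures on $\R^d$ by averaging the Wasserstein cost of their projections over a uniformly random direction. The max sliced Wasserstein (Max-SW) distance~\cite{deshpande} keeps only the direction of largest cost. Nguyen and Ho~\cite{nguyenho} introduced a third choice, the energy-based sliced Wasserstein (EBSW) distance, in which the density of the direction is proportional to an energy function $f$ of the projected cost.

Their main result~\cite[Theorem 2]{nguyenho} asserts that, for every $p\geq1$ and every positive $f$, convergence under the EBSW is equivalent to weak convergence. The substantial half is that convergence under the EBSW forces the measures to converge. The difficulty is that the slicing distribution moves with the measures, so it might concentrate on a shrinking set of directions in which they look alike. The proof in~\cite{nguyenho} excludes this by bounding the EBSW below by the SW, a step that is justified only for increasing $f$.

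We exclude it by a translation. Suppose that one direction $v$ has a large cost. Take the cone of low-cost directions, cut it off at a small radius, and translate it by $v$. It lands among directions of higher cost, and translation preserves volume. Hence the low-cost directions cannot carry almost all of the weight.

\textbf{Contribution.} This paper does three things.

1. We prove that $\EB_p(\mu_k,\mu;f)\to0$ if and only if $\mu_k\to\mu$ weakly and the $p$-th moments converge. The energy function is any positive Borel function bounded near zero, for instance any continuous or monotone one. No earlier result about sliced distances is used. We know of no earlier proof for general $f$.

2. For increasing $f$, the case that existing arguments cover, we show that the translation argument shrinks to averaging one inequality over a ball. This replaces the moment bound, the equicontinuity step and the argument by contradiction in the shortest proof known to us. The correlation inequality is not needed either.

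3. We show that both of our changes to the printed statement are forced. Weak convergence alone does not imply convergence under the EBSW, and the opposite implication fails for energy functions that blow up at zero.

\textbf{Organization.} Section~\ref{sec:background} recalls the distances and the earlier proofs. Section~\ref{sec:main} states the results and compares the arguments, and Section~\ref{sec:conclusion} discusses their scope. The complete proof of the main theorem is in Appendices~\ref{app:shift}--\ref{app:main}.

\textbf{Notations.} Throughout, $1\leq p<\infty$ and $|\cdot|$ is the Euclidean norm. We write $\U$ for the uniform probability measure on the unit sphere $\Sph$, $B_r$ for the closed ball of radius $r$ about the origin, and $\omega$ for the volume of $B_1$. The set $\Pp$ consists of the probability measures $\mu$ with $M_p(\mu):=(\int|z|^p\,d\mu)^{1/p}<\infty$. For any $x\in\R^d$, of unit length or not, $x\sharp\mu$ is the image of $\mu$ under $z\mapsto x^\top z$, and $\widehat\mu(x)=\int e^{ix^\top z}\,d\mu(z)$. Weak convergence is tested against bounded continuous functions.

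\section{Background}
\label{sec:background}

We recall the definitions, the three classical facts that we use, and the closest earlier arguments.

\textbf{Sliced and max sliced Wasserstein.} The Wasserstein distance $\W_p(\mu,\nu)$ is the infimum of $(\mathbb{E}|X-Y|^p)^{1/p}$ over all couplings $X\sim\mu$, $Y\sim\nu$. For $\mu,\nu\in\Pp$, we call
\[
g(x):=\W_p(x\sharp\mu,x\sharp\nu),\qquad x\in\R^d,
\]
the \emph{projected cost}. Scaling a coupling and projecting a coupling give, respectively,
\begin{equation}
\label{eq:basic}
g(sx)=|s|\,g(x)\quad(s\in\R),\qquad g(x)\leq|x|\,\W_p(\mu,\nu).
\end{equation}
The two distances are $\SW_p(\mu,\nu)=(\int g^p\,d\U)^{1/p}$ and $\MSW_p(\mu,\nu)=\sup_{\Sph}g$.

\textbf{Energy-based sliced Wasserstein.} In this notation, the construction of~\cite{nguyenho} reads as follows.

\begin{definition}
\label{def:ebsw}
An energy function is a Borel function $f:[0,\infty)\to(0,\infty)$. If $Z:=\int f(g^p)\,d\U$ is finite, the slicing distribution and the EBSW distance are
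\[
d\sigma_{\mu,\nu}=\frac{f(g^p)}{Z}\,d\U,\qquad
\EB_p(\mu,\nu;f)=\Big(\int g^p\,d\sigma_{\mu,\nu}\Big)^{1/p}.
\]
\end{definition}

Since $g$ is bounded on the sphere, $Z$ is finite for all pairs when $f$ is bounded on bounded sets. For other $f$, our statements concern the pairs for which the EBSW is defined.

\textbf{Classical tools.} None of the following facts involves slicing.

(F1) $\W_p$ is a metric on $\Pp$, and $\W_p(\mu_k,\mu)\to0$ if and only if $\mu_k\to\mu$ weakly and $M_p(\mu_k)\to M_p(\mu)$~\cite[Definition 6.8 and Theorem 6.9]{villani}.

(F2) If $\mu_k,\mu$ are probability measures and $\widehat\mu_k\to\widehat\mu$ pointwise, then $\mu_k\to\mu$ weakly (L\'evy's continuity theorem).

(F3) If $h:[0,1]\to\R$ is Lipschitz and $\varphi:\R\to\R$ is bounded and Borel, then $\int_{h(0)}^{h(1)}\varphi(s)\,ds=\int_0^1\varphi(h(t))h'(t)\,dt$. This is integration by substitution. It passes from continuous to Borel $\varphi$ because both sides respect bounded pointwise limits.

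\textbf{Existing proofs.} Nguyen and Ho obtain $\SW_p\leq\EB_p$ for increasing $f$ by proving Chebyshev's sum inequality by induction and applying the law of large numbers. They then argue by contradiction in the L\'evy--Prokhorov metric, using a subsequence lemma of Nadjahi et al.~\cite{nadjahi}.

Both stages can be shortened with known results. The first is the integral form of Chebyshev's correlation inequality. The second follows from the theorem of Bayraktar and Guo~\cite{bayraktar} that $\SW_p$, $\MSW_p$ and $\W_p$ have the same convergent sequences; see also~\cite[Proposition 11.24]{peyre}. The shortest proof of that theorem known to us is in Lin's notes~\cite[Chapter 7]{lin}. It first bounds the moments of $\mu_k$ and deduces a common Lipschitz constant for the projected costs. It then gets a contradiction from a spherical cap on which the cost stays large, and finishes with (F1). For measures supported in a ball, Zighem~\cite[Proposition 3.7]{zighem} gives a sharp quantitative form of the cap argument.

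The first stage is unavailable for general $f$, even up to a constant.

\begin{example}
\label{ex:decreasing}
Let $d=3$, $p=1$, $f(t)=e^{-t}$, $\mu=\delta_0$ and $\nu=\delta_{ke_1}$. Under $\U$, the cost $g(\theta)=k|\theta_1|$ is uniform on $[0,k]$. Thus $\SW_1(\mu,\nu)=k/2$, whereas $\EB_1(\mu,\nu;f)=\int_0^kte^{-t}dt\big/\int_0^ke^{-t}dt\leq1$.
\end{example}

\section{Convergence under the Energy-Based Sliced Wasserstein Distance}
\label{sec:main}

We first study the effect of translating a direction, then deduce the convergence theorem, and finally show that its hypotheses are needed.

\subsection{Translating the Projecting Direction}

The starting point is an approximate subadditivity of the projected cost.

\begin{proposition}
\label{prop:shift}
For any $\mu,\nu\in\Pp$ and $x,y\in\R^d$,
\begin{equation}
\label{eq:shift}
|g(x+y)-g(x)|\leq g(y)+2M_p(\mu)\,|y|.
\end{equation}
\end{proposition}

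Appendix~\ref{app:shift} gives the proof. It uses the same coupling as the known Lipschitz bound with constant $M_p(\mu)+M_p(\nu)$; see~\cite[Proposition 2.1]{bayraktar} and~\cite[Lemma 1]{nietert}. The gain is that $g(y)$ takes the place of the moment of $\nu$. A step in a low-cost direction therefore changes $g$ little, however large that moment is. This gives the following bound on the slicing distribution.

\begin{proposition}
\label{prop:spread}
Let $d\geq2$ and $0<\varepsilon\leq1/4$, and let the energy function $f$ be bounded on $[0,(2\varepsilon)^p]$. For any $\mu\in\Pp$ there is a finite constant $C$, independent of $\nu\in\Pp$, such that $\MSW_p(\mu,\nu)\geq4\varepsilon$ implies
\[
\sigma_{\mu,\nu}(g\leq\varepsilon)\leq C\,\sigma_{\mu,\nu}(g>\varepsilon),
\qquad\text{and hence}\qquad
\EB_p^p(\mu,\nu;f)\geq\frac{\varepsilon^p}{1+C}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:spread}, integrates along parallel segments, as in the usual proof of the Poincar\'e inequality.

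\subsection{Topological Properties}
\label{subsec:topology}

We can now state the corrected form of~\cite[Theorem 2]{nguyenho}.

\begin{theorem}
\label{theo:main}
Let $p\geq1$ and $d\geq1$, and let $f$ be an energy function that is bounded on $[0,\tau]$ for some $\tau>0$. For $\mu_k,\mu\in\Pp$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\EB_p(\mu_k,\mu;f)\to0$;
\item[(ii)] $\MSW_p(\mu_k,\mu)\to0$;
\item[(iii)] $\mu_k\to\mu$ weakly and $M_p(\mu_k)\to M_p(\mu)$;
\item[(iv)] $\W_p(\mu_k,\mu)\to0$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} gives the proof. The new step is (i)$\Rightarrow$(ii), which is the contrapositive of Proposition~\ref{prop:spread}. The remaining steps are standard~\cite{bayraktar,lin}, and we write them out. If the measures are supported in a common compact set, weak convergence implies convergence of moments, so the equivalence holds exactly as printed in~\cite{nguyenho}. The semi-metric property~\cite[Theorem 1]{nguyenho} also follows from the proof, as noted at its end.

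\textbf{Increasing energy functions.} For a comparison with earlier proofs on their own ground, suppose also that $a:=\inf f>0$. This holds for every increasing energy function. Then (i)$\Rightarrow$(ii) does not even need Proposition~\ref{prop:spread}. Put $K=\sup_{[0,\tau]}f$ and $N=\int g^pf(g^p)\,d\U$. Since $Z\leq K+N/\tau$, we have
\[
\EB_p^p\geq\frac{N}{K+N/\tau}\qquad\text{and}\qquad N\geq a\,\SW_p^p,
\]
so (i) gives $\SW_p(\mu_k,\mu)\to0$. Next, for $|u|=1$ and $|x|\leq r\leq1$, inequality~\eqref{eq:shift} gives $g(u)\leq g(u+x)+g(x)+2M_p(\mu)r$. Average this over $x\in B_r$. Both $B_r$ and $u+B_r$ lie in $B_2$, where the mean of $g$ is at most $2\,\SW_p$ by homogeneity. Therefore
\begin{equation}
\label{eq:average}
\MSW_p(\mu,\nu)\leq4\,(2/r)^d\,\SW_p(\mu,\nu)+2M_p(\mu)\,r .
\end{equation}
Taking $\nu=\mu_k$, letting $k\to\infty$ and then $r\to0$ proves (ii). The single average~\eqref{eq:average} does the work of the moment bound, the common Lipschitz constant and the cap argument.

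\subsection{Necessity of the Two Conditions}

The moment condition in (iii) cannot be removed. The reason is the familiar escape of mass, which Tran and Nguyen~\cite[Appendix C.2]{tran} also use for another sliced distance.

\begin{example}
\label{ex:moment}
Let $\mu=\delta_0$ and $\mu_k=(1-k^{-p})\delta_0+k^{-p}\delta_{ke_1}$. Then $\mu_k\to\mu$ weakly, but the projected cost is $|\theta_1|$ for every $k$. For any $d$, $p$ and locally bounded $f$, the value $\EB_p(\mu_k,\mu;f)$ is therefore a positive constant.
\end{example}

The condition on $f$ cannot be removed either.

\begin{proposition}
\label{prop:sharp}
Let $d\geq2$ and $p\geq1$. Let $f$ be an energy function that is bounded on compact subsets of $(0,\infty)$ but on no interval $[0,\tau]$ with $\tau>0$. Then there are $\mu_k,\mu\in\Pp$ such that $\EB_p(\mu_k,\mu;f)$ is defined and tends to zero, while $\mu_k$ does not converge weakly to $\mu$.
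\end{proposition}

Appendix~\ref{app:sharp} gives the proof. So for $d\geq2$, among energy functions that are locally bounded on $(0,\infty)$, Theorem~\ref{theo:main} covers exactly those for which convergence under the EBSW implies weak convergence.

\section{Limitations and Conclusion}
\label{sec:conclusion}

\textbf{Limitations.} Theorem~\ref{theo:main} is not the literal statement of~\cite[Theorem 2]{nguyenho}, which Example~\ref{ex:moment} and Proposition~\ref{prop:sharp} refute. Our constants grow exponentially with the dimension, and for measures in a ball~\eqref{eq:average} gives a weaker exponent than~\cite{zighem}. We do not address the triangle inequality for the EBSW or its Monte Carlo estimators.

\textbf{Conclusion.} For every energy function bounded near zero, the EBSW and the Wasserstein distance have the same convergent sequences. The proof combines the approximate subadditivity~\eqref{eq:shift} with the translation invariance of volume. Monotonicity of the energy function plays no part in it.

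\clearpage
\appendix

\begin{center}
{\Large\bfseries Supplement to ``A Short Proof of the Convergence Theorem for the Energy-Based Sliced Wasserstein Distance''}
\end{center}

Appendices~\ref{app:shift}--\ref{app:main} prove Theorem~\ref{theo:main}. Appendix~\ref{app:sharp} contains the counterexample for unbounded energy functions, which that proof does not use.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:shift}}
\label{app:shift}

For $X\sim\rho\in\Pp$, the coupling $((x+y)^\top X,\,x^\top X)$ shows that $\W_p((x+y)\sharp\rho,x\sharp\rho)\leq(\mathbb{E}|y^\top X|^p)^{1/p}=\W_p(y\sharp\rho,\delta_0)$. Applying this to $\mu$ and $\nu$ and using the triangle inequality, we get
\[
|g(x+y)-g(x)|\leq\W_p(y\sharp\mu,\delta_0)+\W_p(y\sharp\nu,\delta_0)\leq g(y)+2\,\W_p(y\sharp\mu,\delta_0)\leq g(y)+2M_p(\mu)|y|.
\]
Together with~\eqref{eq:basic}, this also shows that $g$ is continuous. \qed

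\subsection{Proof of Proposition~\ref{prop:spread}}
\label{app:spread}

Put $L=2+2M_p(\mu)$ and $r=\varepsilon/L$. Let $\varphi(s)=f(s^p)$ for $\varepsilon<s<2\varepsilon$ and $\varphi(s)=0$ otherwise, so that $I:=\int\varphi(s)\,ds>0$. By homogeneity there is a vector $v$ with $|v|\leq1$ and $g(v)=4\varepsilon\leq1$. The truncated cone
\[
A=\{x\in B_r\setminus\R v:\ g(x)\leq\varepsilon|x|\}
\]
has volume $\omega r^d\,\U(g\leq\varepsilon)$, since the line $\R v$ is a null set.

\textbf{One segment.} Fix $x\in A$, and let $h(t)=g(x+tv)/|x+tv|$ be the cost of the direction of $x+tv$. By~\eqref{eq:shift}, $g(x+v)\geq4\varepsilon-Lr=3\varepsilon$, while $|x+v|\leq3/2$. Hence $h(0)\leq\varepsilon$ and $h(1)\geq2\varepsilon$.

Again by~\eqref{eq:shift}, the numerator of $h$ is Lipschitz in $t$ with constant $g(v)+2M_p(\mu)|v|\leq L-1$. The denominator is positive and $1$-Lipschitz. So $h$ is Lipschitz on $[0,1]$, and the quotient rule gives $|h'(t)|\leq L/|x+tv|$ for almost every $t$ with $h(t)\leq1$. Since $\varphi$ vanishes outside $(\varepsilon,2\varepsilon)\subset[0,1]$, (F3) yields
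\[
I=\int_0^1\varphi(h(t))\,h'(t)\,dt\leq L\int_0^1\frac{\varphi(h(t))}{|x+tv|}\,dt .
\]

\textbf{All segments.} Integrate over $x\in A$ and, for each $t$, substitute $y=x+tv\in B_2$. In polar coordinates,
\[
I\,\omega r^d\,\U(g\leq\varepsilon)\leq L\int_{B_2}\frac{\varphi\big(g(y/|y|)\big)}{|y|}\,dy
=L\,\omega\,\frac{d\,2^{d-1}}{d-1}\int\varphi(g)\,d\U
\leq L\,\omega\,2^d\,Z\,\sigma_{\mu,\nu}(g>\varepsilon).
\]
With $K=\sup_{[0,\varepsilon^p]}f$ we have $Z\,\sigma_{\mu,\nu}(g\leq\varepsilon)\leq K\,\U(g\leq\varepsilon)$. The first claim follows with $C=KL(2/r)^d/I$, which does not depend on $\nu$. It says that $\sigma_{\mu,\nu}(g>\varepsilon)\geq1/(1+C)$, so $\int g^p\,d\sigma_{\mu,\nu}\geq\varepsilon^p/(1+C)$. \qed

\subsection{Proof of Theorem~\ref{theo:main}}
\label{app:main}

\textbf{(i)$\Rightarrow$(ii).} If $d=1$, both distances equal $\W_p$. If $d\geq2$, take any sufficiently small $\varepsilon>0$ and the constant $C$ of Proposition~\ref{prop:spread}. For large $k$ we have $\EB_p^p(\mu_k,\mu;f)<\varepsilon^p/(1+C)$, and therefore $\MSW_p(\mu_k,\mu)<4\varepsilon$.

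\textbf{(ii)$\Rightarrow$(iii).} Since $|e^{is}-e^{it}|\leq|s-t|$ and $\W_1\leq\W_p$,
\begin{equation}
\label{eq:fourier}
|\widehat\mu_k(x)-\widehat\mu(x)|\leq\W_1(x\sharp\mu_k,x\sharp\mu)\leq|x|\,\MSW_p(\mu_k,\mu),
\end{equation}
so $\mu_k\to\mu$ weakly by (F2). By Tonelli's theorem and rotation invariance, the function $\theta\mapsto\W_p(\theta\sharp\rho,\delta_0)$ has $L^p(\U)$ norm $\kappa M_p(\rho)$, where $\kappa^p=\int|\theta_1|^p\,d\U>0$. For $\rho=\mu_k$ and $\rho=\mu$ these functions differ pointwise by at most $\MSW_p(\mu_k,\mu)$. Hence $M_p(\mu_k)\to M_p(\mu)$.

\textbf{(iii)$\Rightarrow$(iv)$\Rightarrow$(i).} The first implication is (F1). The second holds because $\EB_p\leq\W_p$ by~\eqref{eq:basic}. \qed

\medskip
\textbf{The semi-metric property.} For any energy function, the EBSW is non-negative, symmetric, and zero on the diagonal by definition. If it vanishes, then $g=0$ on the sphere, because $g$ is continuous and $f>0$. The two characteristic functions then agree by~\eqref{eq:fourier}, so the measures are equal.

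\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

We start from two distinct measures that share their projections in a band of directions. Fourier constructions of this kind are classical; see~\cite{belisle} and the references there.

Let $\mu$ have density proportional to $(1+|z|)^{-d-p-2}$. It is rotation invariant and has finite moments of orders $p$ and $2$. Let $\chi\neq0$ be a real, even, smooth function with compact support in $\{\xi:|\xi_1|>|\xi|/2\}$, and let $\psi$ be the real Schwartz function with $\widehat\psi=\chi$. As $\chi$ vanishes near the origin, all polynomial moments of $\psi$ vanish. So for small $c>0$, the measure $\nu=\mu+c\,\psi(z)\,dz$ belongs to $\Pp$, differs from $\mu$, and has the same second moments as $\mu$. Since $\widehat\nu=\widehat\mu+c\chi$, we have $\theta\sharp\nu=\theta\sharp\mu$ on the band $S=\{\theta\in\Sph:|\theta_1|\leq1/2\}$, and $\U(S)>0$.

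Choose $t_k>0$ with $t_k\to0$ and $f(t_k)\to\infty$. The number $b=\W_p(\theta\sharp\mu,\delta_0)>0$ does not depend on $\theta\in\Sph$. Let $\mu_k$ be the image of $\nu$ under dilation by $\lambda_k=1+t_k^{1/p}/b$. Then $\W_p(\mu_k,\nu)\to0$, so $\mu_k$ does not converge weakly to $\mu$.

Let $g_k$ and $Z_k$ be the projected cost and the normalizing constant of the pair $(\mu_k,\mu)$. By~\eqref{eq:basic}, $g_k^p\leq R$ on the sphere for some $R$ independent of $k$. The second moment of $\theta\sharp\mu_k$ is $\lambda_k^2>1$ times that of $\theta\sharp\mu$, so $g_k$ has no zero on the sphere. Its range there is a compact subset of $(0,\infty)$. Hence $Z_k<\infty$ and the EBSW is defined.

For $\theta\in S$, the measure $\theta\sharp\mu_k$ is the dilation of $\theta\sharp\mu$ by $\lambda_k$, and so $g_k(\theta)=(\lambda_k-1)b=t_k^{1/p}$. Here the dilation coupling gives the upper bound, and the triangle inequality through $\delta_0$ gives the lower bound. Consequently $Z_k\geq\U(S)f(t_k)\to\infty$. For any $\eta\in(0,R)$, splitting the sphere according to whether $g_k^p\leq\eta$ gives
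\[
\EB_p^p(\mu_k,\mu;f)\leq\eta+\frac{R\,\sup_{[\eta,R]}f}{Z_k}.
\]
Letting $k\to\infty$ and then $\eta\to0$ shows that $\EB_p(\mu_k,\mu;f)\to0$. \qed

\end{document}
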